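\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,margin=2.3truecm]{geometry}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\O}{\Omega}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\theoremstyle{plain}
\newtheorem{teor}{Theorem}[section]
\newtheorem{propo}[teor]{Proposition}
\newtheorem{defi}[teor]{Definition}
\newtheorem{lema}[teor]{Lemma}
\newtheorem{cor}[teor]{Corollary}
\numberwithin{equation}{section}

\title[Optimality of rank-one seminorms]{On the optimality of rank-one seminorms for fundamental frequency and torsional rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\lambda_H(\O)$ and $T_H(\O)$ be the first Dirichlet eigenvalue and the torsional rigidity associated with a seminorm $H$. We minimize $\lambda_H(\O)T_H^q(\O)$ over all normalized seminorms, on a convex domain of any dimension. Let $\kappa(\O)$ be the ratio between the largest and the smallest directional torsion of $\O$. We prove that there is an absolute constant $q_0>0$ such that, if
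\[q\le q_0\qquad\text{and}\qquad\kappa(\O)\le1+\frac1q,\]
then minimizers exist and all have rank one. The threshold $1+1/q$ is sharp. For all $q\le1$ and all convex domains, rank-one seminorms are optimal up to a factor $100$, while no dimension-free factor works for $q>1$. We also show that on a nonconvex polygon there may be no minimizer for any small $q$, which answers a question of Buttazzo and Fernandes Horta.
\end{abstract}

\maketitle

\textbf{Keywords:} Optimal anisotropy, first eigenvalue, torsional rigidity, convex bodies, dimension-free estimates.

\textbf{2020 Mathematics Subject Classification:} 49J20, 35P15, 52A40.

\section{Introduction}

Let $\O\subset\R^d$, $d\ge2$, be a bounded domain and let $H\ne0$ be a seminorm on $\R^d$. The energy $\frac12\int_\O H^2(\nabla u)\,dx$ has \emph{first eigenvalue} and \emph{torsional rigidity}
\[
\lambda_H(\O)=\inf_{u\in H^1_0(\O)\setminus\{0\}}\frac{\int_\O H^2(\nabla u)\,dx}{\int_\O u^2\,dx},\qquad
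T_H(\O)=\sup_{u\in H^1_0(\O)\setminus\{0\}}\frac{\left(\int_\O u\,dx\right)^2}{\int_\O H^2(\nabla u)\,dx}.
\]
The first grows with $H$ and the second decreases. Buttazzo and Fernandes Horta \cite{BH} asked which seminorms give the best compromise on a fixed domain. With $\|H\|=\max_{|\xi|=1}H(\xi)$ and $q>0$, their minimization problem is
\[
m_q(\O)=\inf\big\{F_{q,\O}(H)\ :\ \|H\|=1\big\},\qquad F_{q,\O}(H)=\lambda_H(\O)\,T_H^q(\O).
\]

The simplest competitors are the seminorms of \emph{rank one}, $H_v(\xi)=|\la v,\xi\ra|$, for which we write $\lambda_v$ and $T_v$. If $\O$ is convex, $|e|=1$, and $\ell_e(y)$ is the length of the chord $\O\cap(y+\R e)$, then
\begin{equation}\label{chords}
\lambda_e(\O)=\frac{\pi^2}{\sup\ell_e^2},\qquad T_e(\O)=\frac1{12}\int_{e^\perp}\ell_e^3(y)\,dy .
\end{equation}
Hence the two numbers
\[
r_q(\O)=\min_{|e|=1}\lambda_e(\O)T_e^q(\O),\qquad
\kappa(\O)=\frac{\max_{|e|=1}T_e(\O)}{\min_{|e|=1}T_e(\O)}
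\]
are computed from chord lengths alone. Our goal is to decide when $m_q(\O)=r_q(\O)$.

For the eigenvalue alone ($q=0$) this equality follows from monotonicity in $H$; see \cite{HM} and \cite[Theorem 2.8]{BH}. For $q>0$ monotonicity is lost. By \cite[Theorem 4.6]{BH}, rank one is optimal for $q\le1$ if $\O$ is an ellipsoid and only quadratic seminorms compete. For general seminorms and small $q$, the minimizers are not identified there on any domain, and their existence is obtained only on planar convex domains.

A related line of work lets the domain vary. The bound $\lambda(\O)T(\O)>\frac{\pi^2}{2(d+1)(d+2)}|\O|$ for the Laplacian on convex domains was conjectured in \cite{BBP}, and proved by Deng \cite{D} in the plane and by Zhang and Zhou \cite{ZZ} in general. Its constant is the value of $r_1/|\O|$ on a simplex. It therefore says that, for $q=1$, rank one is optimal among quadratic seminorms if one also minimizes over convex domains of given volume. It does not compare the competitors on a given domain.

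We prove the following results, in which all seminorms compete and no smoothness is assumed.
\begin{itemize}
\item There is an absolute constant $q_0>0$ such that, if $\O$ is convex, $q\le q_0$ and $\kappa(\O)\le1+1/q$, then $m_q(\O)=r_q(\O)$ and every minimizer has rank one (Theorem \ref{main}). This solves the problem for small $q$ on every convex domain.
\item The threshold is exact. For every $q<1$ and $\kappa_0>1+1/q$ there is a convex polytope in $\R^3$ with $\kappa(\O)<\kappa_0$ and $m_q(\O)<r_q(\O)$ (Theorem \ref{sharp}).
\item For every $q\le1$ and every convex domain, in any dimension, $m_q(\O)\ge r_q(\O)/100$ (Theorem \ref{approx}). No such estimate holds for $q>1$. For $q=1$ we obtain the constant $1/(2\pi^2)$, which is within a factor $2$ of the best one (Proposition \ref{constants}).
\item There is a nonconvex polygon on which $m_q$ is not attained for any small $q$ (Proposition \ref{nonex}). The existence of such a domain was asked in \cite[Section 6]{BH}.
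\end{itemize}
It follows that, for $q\le q_0$, the ball is the only maximizer of $m_q$ among convex domains of given volume (Corollary \ref{ball}).

The proofs use an almost optimal function for $\lambda_H$ to bound $H$ by an average of rank-one seminorms, in the spirit of Pietsch's domination theorem \cite{Pi}. A theorem of Ball \cite{B} turns this bound into an estimate of the torsion. For the exact result we need a version of this argument that loses nothing at rank one, and we develop it in Section \ref{s_stab}. The number $1+1/q$ arises because $\kappa(\O)\le1+1/q$ forces the function $v\mapsto T_v^{-q/2}|v|^{1-q}$ to be convex. The last section lists the questions that we leave open.

\section{Preliminary results}

A convex domain is a nonempty bounded open convex set. We omit $\O$ from $\lambda_H(\O)$ and $T_H(\O)$ when no confusion is possible. The unit ball of $\R^d$ is $B^d$ and its volume is $\omega_d$. The gauge of a convex set $A$ is $\|\cdot\|_A$.

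A seminorm $H$ is the support function of its Wulff shape $K_H=\{v:H_v\le H\}$. Its rank is $\dim K_H$. If $\|H\|=1$, then $K_H$ contains a unit vector. We use the standard formula
\begin{equation}\label{concave}
T_H=\sup_{u\in H^1_0(\O)}\int_\O\big(2u-H^2(\nabla u)\big)\,dx .
\end{equation}
If $K_H$ spans the subspace $V$, then by \cite[Proposition 2.3]{BH}
\begin{equation}\label{slices}
\lambda_H(\O)=\inf_{y\in V^\perp}\lambda_H\big(\O\cap(y+V)\big),\qquad
T_H(\O)=\int_{V^\perp}T_H\big(\O\cap(y+V)\big)\,dy .
\end{equation}

In the rest of this section $\O$ is a convex domain with support function $h_\O$. We set
\[
S=\tfrac12(\O-\O),\qquad\alpha(v)=\lambda_v^{1/2}=\frac\pi2\|v\|_S,\qquad\beta(v)=T_v^{-1/2},
\]
with $\alpha(0)=\beta(0)=0$.

\begin{defi}
Let $f\not\equiv0$ be continuous, nonnegative and positively $1$-homogeneous on $\R^d$. We define
\[
\O[f]=\big\{x:\la x,\xi\ra+f(\xi)\le h_\O(\xi)\text{ for all }\xi\big\},\qquad D_f(x)=\sup\{t\ge0:x\in\O[tf]\},
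\]
\[
\NN(f)=\Big(\int_\O D_f^2\,dx\Big)^{-1/2}=\Big(2\int_0^\infty t\,|\O[tf]|\,dt\Big)^{-1/2}.
\]
\end{defi}

For a seminorm, $D_H(x)$ is the largest $t$ such that $x+tK_H\subset\overline\O$. Integrating along chords and using \eqref{chords}, we find $\NN(H_v)=\beta(v)$.

\begin{lema}\label{subadd}
The functional $\NN$ is nondecreasing, positively homogeneous and subadditive. In particular $\beta$ is a norm. If $\mu$ is a finite positive measure with compact support and $f\le\int H_v\,d\mu(v)$, then $\NN(f)\le\int\beta\,d\mu$.
\end{lema}

\begin{proof}
Monotonicity and homogeneity are clear. The set $\O[f]$ decreases with $f$, and
\[(1-t)\O[f]+t\,\O[g]\subset\O[(1-t)f+tg]\qquad\text{for }0<t<1 .\]
By the Brunn--Minkowski inequality, $G(a,b)=\big|\O[\,|a|f+|b|g\,]\big|$ is an even log-concave function on $\R^2$. It is positive near the origin and has compact support. For such a function, Ball's theorem \cite[Theorem 5]{B} states that $x\mapsto(\int_0^\infty tG(tx)\,dt)^{-1/2}$ is a norm. The triangle inequality for $(1,0)$ and $(0,1)$ gives $\NN(f+g)\le\NN(f)+\NN(g)$.

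For the last assertion, move the mass of $\mu$ by at most $\eps$ to obtain a finitely supported measure $\mu_\eps$. Then $f\le\int H_v\,d\mu_\eps+\eps\mu(\R^d)|\cdot|$. Apply subadditivity and let $\eps\to0$.
\end{proof}

The unit ball of $\beta$ is a multiple of the second radial mean body of $\O$, whose convexity is due to Gardner and Zhang \cite{GZ}. The next lemma adapts classical arguments of P\'olya \cite{Po} and Makai \cite{M}; see also \cite{PZ}.

\begin{lema}\label{makai}
For every seminorm $H\ne0$ we have $T_H\ge\frac12\NN(H)^{-2}$. If $\O$ is a polytope, then also $T_H\le\NN(H)^{-2}$.
\end{lema}

\begin{proof}
If $H$ is a norm, $D_H$ is concave and Lipschitz, vanishes on $\partial\O$, and satisfies $H(\nabla D_H)=1$ a.e. Thus $T_H\ge(\int D_H)^2/|\O|$. Berwald's inequality \cite{Be} for nonnegative concave functions gives $|\O|\int D_H^2\le\frac{2(d+1)}{d+2}(\int D_H)^2$, and the lower bound follows. For a seminorm, apply this to $H+\eps|\cdot|$ and use Lemma \ref{subadd}.

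Let now $\O$ be a polytope with outer facet normals $\nu_i$. Then $D_H$ is the minimum of the affine functions $(h_\O(\nu_i)-\la x,\nu_i\ra)/H(\nu_i)$, over the indices with $H(\nu_i)>0$. Let $\O_i$ be the set where the $i$-th function is the smallest, and choose $k_i\in K_H$ with $\la k_i,\nu_i\ra=H(\nu_i)$. Along $k_i$ the $i$-th function decreases with speed $1$, and the others with speed at most $1$. Hence $\O_i$ is a union of segments $\{x_0-tk_i:0<t<L\}$ with $x_0\in\partial\O$, on which $D_H=t$. On such a segment every $u\in C_c^\infty(\O)$ satisfies
\[
\int_0^L\big(2u-H^2(\nabla u)\big)\,dt\le\int_0^L\big(2(L-t)u'-u'^2\big)\,dt\le\frac{L^3}3=\int_0^LD_H^2\,dt .
\]
We conclude by Fubini's theorem and \eqref{concave}.
\end{proof}

Suppose that $\O=\Delta$ is a simplex, and let $s_0,\dots,s_d$ be the gradients of its barycentric coordinates. When nonempty, $\Delta[tH]$ is homothetic to $\overline\Delta$ with ratio $1-t\sum_iH(s_i)$. Therefore, for a constant $c_\Delta>0$,
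\begin{equation}\label{simplex}
\NN(H)=\frac{c_\Delta}2\sum_iH(s_i),\qquad\beta(v)=c_\Delta\|v\|_{\Delta-\Delta}.
\end{equation}

Finally, Wang and Xia \cite{WX} (see also \cite{CF}) proved that $\lambda_H^{-1/2}$ is concave under Minkowski combinations of smooth convex domains, when $H$ is a smooth uniformly convex norm. Applied to $\O$ and $-\O$, this gives
\begin{equation}\label{BM}
\lambda_H(S)\le\lambda_H(\O).
\end{equation}
The inequality extends to all convex domains by monotonicity and scaling, and to all seminorms by approximation from above. It only serves to improve numerical constants, since the inclusion of a translate of $\O$ in $2S$ already gives $\lambda_H(S)\le4\lambda_H(\O)$.

\section{Stability properties near rank one}\label{s_stab}

In this section $C$ denotes an absolute constant, which may change from line to line, and $\delta_0\in(0,1/8]$ is a sufficiently small absolute constant. We fix a convex domain $\O$, a seminorm $H$, a vector $e\ne0$ and a number $\delta$ such that
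\begin{equation}\label{hyp}
H\ge H_e,\qquad\lambda_H\le(1+\delta)^2\lambda_e,\qquad0<\delta\le\delta_0 .
\end{equation}
We consider the compact set
\[
Z=\big\{z\in\R^d:\ \alpha(e+z)\le(1+\delta)\alpha(e)\ \text{ and }\ \alpha(e-z)\le(1+\delta)\alpha(e)\big\}.
\]
The first lemma says that the difference between $H$ and $H_e$ is much smaller than the effect of tilting $e$ by vectors of $Z$.

\begin{lema}\label{eigen}
There are a vector $\zeta$ with $\la\zeta,e\ra=1$ and a probability measure $\mu$ on $Z$ such that the function
\[
p(\xi)=\delta^{1/3}\int\big(H_z(\xi)-H_e(\xi)\big)_+\,d\mu(z)
\]
has the following properties.
\begin{itemize}
\item[(i)] $H_e+p>0$ outside the origin, and $H\le C(H_e+p)$.
\item[(ii)] If $\eta\perp e$ and $p(\zeta+\eta)\le1$, then
\[
J(\eta):=\int_{-1}^1\big(H^2(t\zeta+\eta)-t^2\big)\,dt\le C\big(\delta+p(\zeta+\eta)\big).
\]
\end{itemize}
In particular,
\begin{equation}\label{thin}
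H(\eta)\le C\delta^{1/3}\max_{z\in Z}|\la z,\eta\ra|\qquad\text{for every }\eta\perp e .
\end{equation}
\end{lema}

\begin{proof}
After dilating and translating $\O$, we may assume that $\|e\|_S=1$ and $\pm e\in\overline\O$. Then $\lambda_e=\pi^2/4$. Choose $\zeta$ with $\la\zeta,e\ra=1$ and $|\la\zeta,\cdot\ra|\le\|\cdot\|_S$. We use the coordinates $x=se+y$, $y\in\zeta^\perp$, and the measure $ds\,dy$. Since $x\pm e\in2\overline S$ for $x\in\O$, we have $\O\subset\{|s|<1\}$.

The function $\psi(\xi)=H(\xi)-\la e,\xi\ra$ is nonnegative and sublinear. Every $v\in K_H$ satisfies $\lambda_v\le\lambda_H$, so that $\|v\|_S\le1+\delta$. Hence $H(\zeta)\le1+\delta$, $\psi(\zeta)\le\delta$ and $\psi(-\zeta)\le3$. It follows that
\begin{equation}\label{mono}
\psi(t\zeta+\eta)\le\psi(t'\zeta+\eta)+\delta(t-t')_++3(t'-t)_+\qquad\text{for all }t,t'\in\R .
\end{equation}

\emph{Step 1: construction of $\mu$.} Take $u\in C_c^\infty(\O)$ with $\int u^2=1$ and $\int H^2(\nabla u)\le\frac{\pi^2}4(1+4\delta)$. Let $\phi(s)=\frac\pi2\tan\frac{\pi s}2$. Since $\phi'=\frac{\pi^2}4+\phi^2$, an integration by parts gives the Picone-type identity
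\[
\int H^2(\nabla u)-\frac{\pi^2}4=\int\big(H(\nabla u)-|\phi u|\big)^2+\int\big(|\phi|H(\nabla(u^2))+\phi\,\partial_s(u^2)\big).
\]
The last integrand is nonnegative. For $s>0$ it equals $\phi\,\psi(-\nabla(u^2))$, and $\phi(s)\ge s$. Thus
\begin{equation}\label{excess}
\int_0^1sE(s)\,ds\le C\delta,\qquad\text{where }E(s)=\int\psi\big(-\nabla(u^2)(s,y)\big)\,dy .
\end{equation}

Write $u=u_0(y)\cos\frac{\pi s}2+u_1$, with $u_1(\cdot,y)$ orthogonal to $\cos\frac{\pi s}2$ in $L^2(-1,1)$, and put $R(s)=\|\partial_su_1(s,\cdot)\|_{L^2}$. We have $\int(\partial_su)^2\le\frac{\pi^2}4(1+4\delta)$, and the second Dirichlet eigenvalue of $(-1,1)$ is $\pi^2$. Therefore
\begin{equation}\label{gap}
\int_{-1}^1R^2\,ds\le C\delta,\qquad\sup_s\int u_1^2(s,y)\,dy\le C\delta,\qquad1-C\delta\le\int u_0^2\,dy\le1 .
\end{equation}

Let $(s_-(y),s_+(y))$ be the chord of $\O$ over $y$, and let $l(y)=\frac12(s_+-s_-)$. The Poincar\'e inequality on each chord and the bound $l^{-2}\ge1+2(1-l)$ give $\int(1-l)u^2\le2\delta$. Also $u_0^2\le\int u^2\,ds$. By Markov's inequality, the set $\Gamma=\{y:l(y)\ge1-8\delta\}$ satisfies
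\[\int_\Gamma u_0^2\,dy\ge1-C\delta-\tfrac14\ge\tfrac12 .\]
Let $y\in\Gamma$. The vectors $(1+s_+)e+y$ and $(1-s_-)e-y$ belong to $2\overline S$, and $1\mp s_\pm\le16\delta$. Thus $\|2e\pm y\|_S\le2+16\delta$, and by convexity $y/16\in Z$.

We let $\mu$ be the image under $y\mapsto y/16$ of the probability measure proportional to $u_0^2\,1_\Gamma\,dy$. It is absolutely continuous on $\zeta^\perp$. Hence $p(\eta)>0$ for $0\ne\eta\perp e$, and $H_e+p>0$ outside the origin.

\emph{Step 2.} For $\eta\perp e$ set $\Psi_\eta(t)=\psi(t\zeta+\eta)+\psi(t\zeta-\eta)$. We claim that
\begin{equation}\label{claim}
\mu\{|\la\eta,z\ra|\le2\}\ge\tfrac12\quad\Longrightarrow\quad\int_0^1t\,\Psi_\eta(t)\,dt\le C\delta\ \text{ and }\ H(\eta)\le C\delta^{1/3}.
\end{equation}
Let $\theta(y)=\min\{(32+\la\eta,y\ra)_+,64\}$ and $0<s<1/2$. Integrating by parts in $y$, we get
\[
-\int\theta\,\nabla(u^2)\,dy=A(s)\zeta+B(s)\eta,\qquad A(s)=-2\int\theta u\,\partial_su\,dy,\quad B(s)=\int_{\{|\la\eta,y\ra|\le32\}}u^2\,dy ,
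\]
as one checks by pairing both sides with $e$ and with vectors of $\zeta^\perp$. By the hypothesis in \eqref{claim}, the integral of $u_0^2$ over $\{|\la\eta,y\ra|\le32\}$ is at least $1/4$. So \eqref{gap} gives $B(s)\ge1/16$ and $|A(s)|\le C(s+R(s))$. Put $t_s=A(s)/B(s)$. Jensen's inequality for $\psi$ yields
\[
\psi(t_s\zeta+\eta)\le CE(s),\qquad|t_s|\le C_1(s+R(s)),
\]
with an absolute constant $C_1\ge1$. By \eqref{mono},
\[
\psi(2C_1s\,\zeta+\eta)\le CE(s)+C\delta\,(s+R(s))+C\,(R(s)-s)_+ .
\]
Multiply by $s$ and integrate over $(0,1/2)$. Since $s(R-s)_+\le R^2$, the estimates \eqref{excess} and \eqref{gap} give $\int_0^1t\,\psi(t\zeta+\eta)\,dt\le C\delta$. The same holds for $-\eta$, which proves the first conclusion in \eqref{claim}. For the second, \eqref{mono} gives $2H(\eta)=\Psi_\eta(0)\le\Psi_\eta(t)+6t$. Multiply by $t$ and integrate over $(0,\delta^{1/3})$.

\emph{Step 3: conclusion.} For every $\eta\perp e$, the evenness of $H$ and \eqref{mono} give
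\begin{equation}\label{JPsi}
J(\eta)\le\int_0^1\big(2t\Psi_\eta+\Psi_\eta^2\big)\,dt,\qquad\Psi_\eta\le2H(\eta)+2\delta\quad\text{on }[0,1].
\end{equation}
Suppose first that $\eta$ satisfies the hypothesis in \eqref{claim}. Then $\Psi_\eta\le C\delta^{1/3}$ on $[0,1]$. Hence $\Psi_\eta^2\le C\delta^{2/3}$ for $t\le\delta^{1/3}$, and $\Psi_\eta^2\le Ct\Psi_\eta$ for $t\ge\delta^{1/3}$. Thus $J(\eta)\le C\delta$.

Otherwise there is $M>2$ with $\mu\{|\la\eta,z\ra|\le M\}=1/2$. Applying \eqref{claim} to $2\eta/M$ gives $H(\eta)\le C\delta^{1/3}M$. On the other hand, $\mu$ is concentrated on $\zeta^\perp$, so
\[p(\zeta+\eta)\ge\tfrac12\delta^{1/3}(M-1)\ge\tfrac14\delta^{1/3}M .\]
Hence $H(\eta)\le Cp(\zeta+\eta)$, and (ii) follows from \eqref{JPsi}.

In both cases $H(\zeta+\eta)\le C(1+p(\zeta+\eta))$. Homogeneity, evenness and continuity give (i).
\end{proof}

We now pass from the eigenvalue to the torsion.

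\begin{propo}\label{torsion}
Under the assumptions \eqref{hyp},
\[
\sqrt{\frac{T_e}{T_H}}-1\le C\big(\delta+\delta^{1/3}\gamma\big),\qquad\text{where}\quad\gamma=\max_{z\in Z}\frac{\beta(e+z)+\beta(e-z)}{2\beta(e)}-1 .
\]
\end{propo}

\begin{proof}
Take $\zeta$, $\mu$ and $p$ from Lemma \ref{eigen}, and put $f=H_e+2p$. Then
\[
f=(1-2\delta^{1/3})H_e+\delta^{1/3}\int(H_{e+z}+H_{e-z})\,d\mu(z),
\]
so Lemma \ref{subadd} gives
\begin{equation}\label{Nf}
\NN(f)\le\beta(e)\,(1+2\delta^{1/3}\gamma).
\end{equation}

For $x\in\O$ let $g(x,\xi)=h_\O(\xi)-\la x,\xi\ra$ and
\[
\rho_\pm(x)=\sup\{t:x\pm te\in\O\},\qquad\ell=\rho_++\rho_-,\qquad w=\tfrac12\rho_+\rho_- .
\]
In this proof all chords are parallel to $e$. The mean of $w$ on a chord is $\ell^2/12$, and $\int w=\int(\partial_ew)^2=T_e$. The functions $\rho_\pm$ are concave. The vectors $\xi_\pm=\mp\nabla\rho_\pm$ exist a.e.\ and are constant on chords, and $\pm\xi_\pm$ are outer normals to $\O$ at the two ends of the chord. Thus
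\[
\la e,\xi_\pm\ra=1,\qquad g(x,\pm\xi_\pm)=\rho_\pm,\qquad\nabla w=\tfrac12(\rho_+\xi_--\rho_-\xi_+).
\]
We write $p_\pm=p(\xi_\pm)$ and $\bar p=\max\{p_+,p_-\}$.

\emph{Step 1: an auxiliary function.} Define
\[
\rho^*_\pm(x)=\inf_\xi\frac{g(x,\xi)}{\la\pm e,\xi\ra_++p(\xi)},\qquad w^*=\tfrac12\rho_+^*\rho_-^*,
\]
where the infimum is over those $\xi$ for which the denominator is positive. For $a,b>0$,
\[
a\big(\la e,\xi\ra_++p(\xi)\big)+b\big(\la-e,\xi\ra_++p(\xi)\big)=\frac{a-b}2\la e,\xi\ra+\frac{a+b}2f(\xi).
\]
So $\{\rho_+^*\ge a,\ \rho_-^*\ge b\}$ contains a translate of $\O[\frac{a+b}2f]$, and
\[
\int_\O w^*\ge\frac12\int_0^\infty\!\!\int_0^\infty\big|\O[\tfrac{a+b}2f]\big|\,da\,db=\NN(f)^{-2}.
\]
By \eqref{Nf},
\begin{equation}\label{deficit}
\mathcal D:=\int_\O(w-w^*)\le4\delta^{1/3}\gamma\,T_e .
\end{equation}
Taking $\xi=\pm\xi_\pm$ gives $\rho^*_\pm\le\rho_\pm/(1+p_\pm)$. Hence $w-w^*\ge\frac12w\min\{\bar p,1\}$. Since $\bar p$ is constant on chords,
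\begin{equation}\label{steep}
\int_\O\ell^2\min\{\bar p,1\}\le24\,\mathcal D .
\end{equation}

\emph{Step 2: the test function.} By Lemma \ref{eigen}(i), the set $X=\{\xi:p(\xi)=1,\ H_e(\xi)\le1\}$ is compact and nonempty, and $H\le C$ on $X$. Let
\[
\sigma(x)=\min_{\xi\in X}g(x,\xi),\qquad\tilde w=\min\{w,\sigma^2\},\qquad U=\{\sigma^2<w\}.
\]
The function $\sigma$ is Lipschitz, and $H(\nabla\sigma)\le C$ a.e. On $U$ we have $\rho^*_\pm\le\sigma\le\max\{\rho_+,\rho_-\}/\sqrt2$, and so $w^*\le w/\sqrt2$. Therefore
\begin{equation}\label{onU}
\int_Uw\le4\mathcal D,\qquad\int_UH^2(\nabla\tilde w)\le C\int_U\sigma^2\le C\mathcal D .
\end{equation}

Outside $U$ we have $\rho_\mp p_\pm\le\ell$. This is clear if $p_\pm\le1$. If $p_\pm>1$, then $\pm\xi_\pm/p_\pm\in X$, so $w\le\sigma^2\le\rho_\pm^2/p_\pm^2$, which gives $(\rho_\mp p_\pm)^2\le2\rho_+\rho_-\le\ell^2$. By Lemma \ref{eigen}(i),
\begin{equation}\label{offU}
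H(\nabla w)\le C\ell\qquad\text{a.e.\ on }\O\setminus U .
\end{equation}
Since $H_e+p$ is bounded below by a positive multiple of $|\cdot|$, the same argument shows that $|\nabla w|$ is bounded on $\O\setminus U$. Hence $\tilde w$ is Lipschitz.

Let $x_0\in\partial\O$ and let $\xi$ be an outer normal at $x_0$. According as $\la e,\xi\ra$ is positive, negative or zero, the function $\rho_+$, $\rho_-$ or $\sigma$ tends to $0$ at $x_0$. Thus $\tilde w\in H^1_0(\O)$.

\emph{Step 3: the energy.} By \eqref{concave} and \eqref{onU},
\[
T_e-T_H\le C\mathcal D+\int_{\O\setminus U}\big(H^2(\nabla w)-(\partial_ew)^2\big).
\]
The integrand is nonnegative a.e.\ in $\O$. By \eqref{offU} and \eqref{steep}, the chords with $\bar p\ge1$ contribute at most $C\mathcal D$.

On a chord with $\bar p<1$, write $\xi_\pm=\zeta+\eta_\pm$ and use the affine parameter $t=(\rho_+-\rho_-)/\ell\in(-1,1)$. Then
\[
\nabla w=\frac\ell2\Big(\frac{1+t}2(t\zeta+\eta_-)+\frac{1-t}2(t\zeta-\eta_+)\Big),\qquad\partial_ew=\frac{\ell t}2 .
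\]
Since $H^2$ is convex and $J$ is even, the mean of the integrand over the whole chord is at most $\frac18\ell^2(J(\eta_-)+J(\eta_+))$. By Lemma \ref{eigen}(ii), this is at most $C\ell^2(\delta+\bar p)$. Using $\int\ell^2=12T_e$, \eqref{steep} and \eqref{deficit}, we obtain
\[
1-\frac{T_H}{T_e}\le C_2\big(\delta+\delta^{1/3}\gamma\big)
\]
with an absolute constant $C_2$. This proves the assertion if the right-hand side is at most $1/2$. Otherwise Lemma \ref{makai}, the bound $H\le Cf$ and \eqref{Nf} give
\[\sqrt{T_e/T_H}\le C(1+2\delta^{1/3}\gamma)\le C(\delta+\delta^{1/3}\gamma).\qedhere\]
\end{proof}

\section{On the optimality of rank-one seminorms}

We begin with an estimate that holds on every convex domain.

\begin{teor}\label{approx}
Let $\O\subset\R^d$ be a convex domain. For every seminorm $H\ne0$ there is a vector $v$ with
\begin{equation}\label{compare}
\lambda_v=\lambda_H\qquad\text{and}\qquad T_v\le2\pi^2\,T_H .
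\end{equation}
Consequently,
\[
m_1(\O)\ge\frac{r_1(\O)}{2\pi^2},\qquad\text{and}\qquad\frac{r_q(\O)}{100}\le m_q(\O)\le r_q(\O)\quad\text{for }0<q\le1 .
\]
\end{teor}

\begin{proof}
Let $u\in C_c^\infty(S)$ with $\int u^2=1$. For every $\xi$ we have $\xi=-\int_S\la\xi,x\ra\nabla(u^2)\,dx$, and therefore
\[
H(\xi)\le\int_SH_x(\xi)\,H(\nabla(u^2))\,dx .
\]
Let $\Lambda=\max\beta/\alpha$, so that $\beta\le\Lambda\pi/2$ on $S$. Lemmas \ref{makai} and \ref{subadd} give
\[
T_H^{-1/2}\le\sqrt2\,\NN(H)\le\sqrt2\,\frac{\Lambda\pi}2\int_S2|u|H(\nabla u)\,dx\le\sqrt2\,\pi\Lambda\Big(\int_SH^2(\nabla u)\,dx\Big)^{1/2}.
\]
By \eqref{BM}, $T_H^{-1}\le2\pi^2\Lambda^2\lambda_H$. A maximum point $v$ of $\beta/\alpha$, scaled so that $\lambda_v=\lambda_H$, satisfies \eqref{compare}. Since $F_{1,\O}$ is $0$-homogeneous, the bound on $m_1$ follows.

Now let $\|H\|=1$ and let $e\in K_H$ be a unit vector. We may assume $\la e,v\ra\ge0$. With $t=2\sqrt2\,\pi$ we have $\beta(e)+\beta(e+tv)\ge t\beta(v)\ge2T_H^{-1/2}$. Hence one of the vectors $v'\in\{e,e+tv\}$ satisfies
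\[
T_{v'}\le T_H,\qquad\lambda_{v'}\le(1+t)^2\lambda_H\le100\,\lambda_H,\qquad|v'|\ge1 .
\]
For $q\le1$ we conclude that $r_q(\O)\le|v'|^{2q-2}\lambda_{v'}T_{v'}^q\le100\,F_{q,\O}(H)$.
\end{proof}

The condition on $\kappa(\O)$ enters through the following elementary fact.

\begin{lema}\label{convex}
Let $0<q<1$, let $N$ be a norm, and put $n(v)=N(v)/|v|$ and $W(v)=N^q(v)|v|^{1-q}$. Assume that $(\max n/\min n)^2\le1+1/q$. Then $\log n$ is $q^{-1/2}$-Lipschitz for the angular distance. Along every line not through the origin,
\[W''\ge q\,n^{q-1}N''\ge0\]
in the sense of measures.
\end{lema}

\begin{proof}
We work in a two-dimensional subspace and regard $n$ as a function of the polar angle $\vartheta$, with derivatives denoted by dots. Almost everywhere $n^2+\dot n^2=|\nabla N|^2\le(\max n)^2$. Hence $q(\dot n/n)^2\le1$, which is the first assertion. For $\varphi=n^q$ we get
\[
\ddot\varphi+\varphi=q\,n^{q-1}(\ddot n+n)+(1-q)\,n^q\big(1-q(\dot n/n)^2\big)\ge q\,n^{q-1}(\ddot n+n).
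\]
Along a line, the second derivative of $|v|\varphi(\vartheta)$ is $|v|\,\vartheta'^2(\ddot\varphi+\varphi)$, and likewise for $|v|n(\vartheta)$.
\end{proof}

\begin{teor}\label{main}
There is an absolute constant $q_0\in(0,1/2]$ with the following property. Let $\O\subset\R^d$ be a convex domain, and suppose that
\[0<q\le q_0\qquad\text{and}\qquad\kappa(\O)\le1+\frac1q .\]
Then $m_q(\O)$ is attained, every minimizer has rank one, and
\[
m_q(\O)=\min_{|e|=1}\ \frac{\pi^2}{\sup\ell_e^2}\Big(\frac1{12}\int_{e^\perp}\ell_e^3\,dy\Big)^q .
\]
\end{teor}

\begin{proof}
The minimum $r_q(\O)$ is attained, because $\alpha$ and $\beta$ are norms. It is therefore enough to show that $H$ has rank one whenever $\|H\|=1$ and $F_{q,\O}(H)\le r_q(\O)$. Below, $C$ and $c$ are positive absolute constants that do not depend on $q_0$, and $\kappa=\kappa(\O)\le2/q$.

Take a unit vector $e\in K_H$ and define $\delta,\tau\ge0$ by
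\[
\lambda_H=(1+\delta)^2\lambda_e,\qquad T_e=(1+\tau)^2T_H .
\]
We apply Lemma \ref{convex} to $N=\beta/\beta(e)$. Note that $\kappa^{-1/2}\le n\le\kappa^{1/2}$ and $W(e)=1$. The inequality $F_{q,\O}(H)\le F_{q,\O}(H_{v/|v|})$ reads $W^2(v)\le(1+\tau)^{2q}\lambda_v/\lambda_H$. In particular,
\begin{equation}\label{opt}
1+\delta\le(1+\tau)^q\le1+q\tau,\qquad\text{and}\qquad W(v)\le(1+\tau)^q\ \text{ if }\lambda_v\le\lambda_H .
\end{equation}

\emph{Step 1: $\delta$ is small.} For the vector $v$ in \eqref{compare},
\[
\frac{1+\tau}{\sqrt2\,\pi}\le N(v)=W(v)\,n^{1-q}(v)\le(1+\tau)^q\kappa^{(1-q)/2}.
\]
Thus $1+\tau\le2\pi^2\sqrt{2/q}$. It follows that $(1+\tau)^q$, $1+\delta$ and $\kappa^q$ are as close to $1$ as we wish if $q_0$ is small. In particular we may assume $\delta\le\delta_0$.

If $\delta=0$, then \eqref{hyp} holds with any small positive number in place of $\delta$. By \eqref{thin}, $H$ vanishes on $e^\perp$ and has rank one. So we suppose that $\delta>0$, hence $\tau>0$, and look for a contradiction.

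Let $Z$ and $\gamma$ be as in Section \ref{s_stab}. Vectors of $Z$ parallel to $e$ give the value $0$ in the definition of $\gamma$. Let $z\in Z$ be any other vector and let $I=[e-z,e+z]$. By \eqref{opt} and the convexity of $W$, we have $|W-1|\le(1+\tau)^q-1$ on $I$. Since $|v|=W(v)n^{-q}(v)$, for small $q_0$ we obtain
\begin{equation}\label{segment}
\tfrac12\le|v|\le2\ \text{ on }I,\qquad\frac{W(e+z)+W(e-z)}2-1\le q\tau .
\end{equation}

\emph{Step 2: $n$ is bounded on $I$.} Let $y$ be the component of $z$ orthogonal to $e$. Let $v=e\pm z$ and let $\vartheta\in[0,\pi]$ be the angle between $v$ and $e$. By Lemma \ref{convex}, $n^q(v)\ge1-\sqrt q\,\vartheta$. Using $1-\cos\vartheta\ge\vartheta^2/5$ and $|v|\vartheta\ge|y|$, we find
\[
W(v)-\la e,v\ra\ge|v|\Big(\frac{\vartheta^2}5-\sqrt q\,\vartheta\Big)\ge|v|\Big(\frac{\vartheta^2}{10}-\frac{5q}2\Big)\ge\frac{|y|^2}{20}-5q .
\]
Averaging over the two signs and using \eqref{segment} gives $|y|^2\le Cq(1+\tau)$. Hence
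\[
N\le2+\sqrt\kappa\,|y|\le C\sqrt{1+\tau}\qquad\text{on }I .
\]
As $z$ is arbitrary, $\gamma\le C\sqrt{1+\tau}$. Proposition \ref{torsion} now gives $\tau\le C\sqrt{1+\tau}$, so $\tau\le C$. Therefore $n\le C$ on $I$.

\emph{Step 3: conclusion.} By Lemma \ref{convex} and Step 2, the function $W-cqN$ is convex on $I$. With \eqref{segment}, this gives
\[
cq\,\Big(\frac{N(e+z)+N(e-z)}2-1\Big)\le q\tau .
\]
Hence $\gamma\le C\tau$. We apply Proposition \ref{torsion} again, together with $\delta\le q\tau$, and obtain
\[
\tau\le C\big(q+\delta^{1/3}\big)\tau .
\]
For small $q_0$ this contradicts $\tau>0$.
\end{proof}

The number $1+1/q$ in Theorem \ref{main} cannot be replaced by any larger one.

\begin{teor}\label{sharp}
Let $0<q<1$ and $\kappa_0>1+1/q$. There are a convex polytope $\O\subset\R^3$ with $\kappa(\O)<\kappa_0$ and a seminorm $H$ of rank two such that $\|H\|=1$ and $F_{q,\O}(H)<r_q(\O)$.
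\end{teor}

\begin{proof}
In this proof the constants may depend on all objects that have already been fixed. We first build a polytope in which a longest chord in the optimal direction can be moved parallel to itself.

\emph{Step 1: a tetrahedron.} Choose $L>1$ with $1/q<L^2<\kappa_0-1$. Let $\Delta$ have vertices
\[
Q=\tfrac12(L,1,1),\quad P=\tfrac12(-L,1,-1),\quad Q'=\tfrac12(-L,-1,1),\quad P'=\tfrac12(L,-1,-1).
\]
The gauge of $\Delta-\Delta$ is
\[N(v)=\max\big\{|v_1|/L,\ |v_2|,\ |v_3|,\ \tfrac12(|v_1|/L+|v_2|+|v_3|)\big\}.\]
This body has inradius $1$ and circumradius $\sqrt{1+L^2}$. By \eqref{simplex}, $\kappa(\Delta)=1+L^2<\kappa_0$.

Put $a=Q-P$, $b=Q'-P'-a$ and $W=N^q|\cdot|^{1-q}$. Here $a=(L,0,1)$ and $b=(-2L,0,0)$. We have $N(a+tb)=1$ for $0\le t\le1$, and by affine invariance this is true for any tetrahedron. The second derivative of $(1+x^2)^{(1-q)/2}$ has the sign of $1-qx^2$. Therefore
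\begin{equation}\label{concW}
\frac{d^2}{dt^2}W(a+tb)=\frac{d^2}{dt^2}|a+tb|^{1-q}\le-c\qquad\text{for small }t>0 .
\end{equation}
Move $Q$ slightly away from $P$ along the line $PQ$, and keep the same notation. Then $PQ$ is the only longest edge, while \eqref{concW} and $\kappa(\Delta)<\kappa_0$ still hold. Rescale so that $|a|=1$. On the closure of $\Delta-\Delta$ we now have $W\le1$, with equality only at $\pm a$.

Let $N'(a;u)$ be the one-sided directional derivative, and put $j(u)=N'(a;u)-\la a,u\ra$. The tangent cone $\{N'(a;\cdot)\le0\}$ of $\Delta-\Delta$ at $a$ contains $\overline\Delta-Q$ and $P-\overline\Delta$. Since $\Delta-\Delta$ is a polytope in the unit ball, $\la a,u\ra<0$ for every $u\ne0$ in this cone. Thus $j$ is sublinear, vanishes on $\R a$, and is positive elsewhere. Fix $q'\in(q,1)$ and consider the convex polyhedral cone
\[
\mathcal C=\{u:\la a,u\ra+q'j(u)\le0\}.
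\]
Its interior contains all nonzero vectors of the tangent cone, and
\begin{equation}\label{descent}
W'(a;u)=\la a,u\ra+q\,j(u)<0\qquad\text{for }u\in\mathcal C\setminus\{0\}.
\end{equation}

\emph{Step 2: truncation at $P$ and $Q$.} Let $h>0$ be small. Let $Q_h$ and $P_h$ be the images of $Q+h(Q'-Q)$ and $P+h(P'-P)$ under the homothety of ratio $1-h$ about the centroid of $\Delta$. They are at distance at least $ch$ from $\partial\Delta$, and $a_h:=Q_h-P_h=(1-h)(a+hb)$. Choose $b_h\in b+\R a_h$ such that $W'(a_h;b_h)=0$; these vectors are bounded as $h\to0$. For a small fixed $c_1>0$, the segments
\[
I_+=Q_h+[-c_1h,c_1h]\,b_h,\qquad I_-=P_h+[-c_1h,c_1h]\,b_h
\]
lie in $\Delta$, and the segment $I=I_+-I_-$ lies in the cone over $\{a+tb:h/2<t<2h\}$. By \eqref{concW} and the homogeneity of $W$,
\begin{equation}\label{ends}
W\le W(a_h)-ch^2\qquad\text{at the endpoints of }I .
\end{equation}

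Let $\O_h$ be the interior of $\Delta\cap(I_++\mathcal C)\cap(I_--\mathcal C)$. This polytope differs from $\Delta$ only within distance $Ch$ of $P$ and $Q$, and its closure contains $I_\pm$. Moreover,
\[I\subset\overline\O_h-\overline\O_h\subset I+\mathcal C .\]
By \eqref{chords}, $0\le T_v(\Delta)-T_v(\O_h)\le C|\Delta\setminus\O_h|\le Ch^3$ for $|v|=1$. Hence the norm $N_h(v)=c_\Delta^{-1}T_v(\O_h)^{-1/2}$ and the function $W_h=N_h^q|\cdot|^{1-q}$ are within $Ch^3$ of $N$ and $W$ on the unit ball.

The directions attaining $r_q(\O_h)$ are those of the maximum points $v_h$ of $W_h$ on $\overline\O_h-\overline\O_h$. Up to sign, $v_h\to a$ as $h\to0$. Directional derivatives of convex functions are upper semicontinuous with respect to the function, the point and the direction \cite[Theorem 24.5]{R}. So \eqref{descent} implies that, for small $h$, the function $W_h$ is strictly decreasing along all directions of $\mathcal C$ in a fixed ball centred at $a$. It follows that $v_h\in I$. By \eqref{ends} and $h^3=o(h^2)$, the point $v_h$ is not an endpoint of $I$.

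Fix a small $h$ with $\kappa(\O_h)<\kappa_0$, and let $e=v_h/|v_h|$. After a dilation, the longest chords in the direction $e$ have length $2$. Since $v_h$ is interior to $I$, the closure of the polytope contains a parallelogram
\[
\Pi=\{x_0+se+tf:\ |s|\le1,\ |t|\le\varrho\},
\]
with $\varrho>0$ and $f$ a unit vector not parallel to $e$. The barycentric coordinate of $Q'$ is constant along $a$, and $e$ is close to $a$. By perturbing this coordinate we find a plane that is parallel to $e$, is not parallel to $f$, and meets the closed polytope only at the vertex $Q'$.

Finally, apply a linear map $A$ that fixes $e$ and contracts $e^\perp$ by a factor slightly smaller than $1$, and call the result $\O_*$. The properties just listed persist, and we keep the notation. For $|v|=1$, the value of $F_q$ in the direction $Av$ is the old value in the direction $v$ multiplied by $(\det A)^q|Av|^{2q-2}$. Hence
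\begin{equation}\label{nondeg}
F_{q,\O_*}(H_v)\ge F_{q,\O_*}(H_e)\,(1+c|v-e|^2)\qquad\text{if }|v|=1\text{ and }\la v,e\ra\ge0 .
\end{equation}

\emph{Step 3: a small facet parallel to $e$.} Move the supporting plane at $Q'$ inwards by a small distance $k$, and let $\O$ be the truncated polytope. It still satisfies $\kappa(\O)<\kappa_0$ and $\Pi\subset\overline\O$.

For $v$ near $e$, the chords affected by the cut lie within distance $Ck$ of $Q'$, where $\O_*$ is a cone. By \eqref{chords} and scaling, $T_v(\O_*)-T_v(\O)=k^5G(v)$ with $G$ independent of $k$. The function $G$ is Lipschitz near $e$, because $T_v^{-1/2}$ is a norm for both domains. Also $\lambda_v(\O)\ge\lambda_v(\O_*)$, with equality at $v=e$. So for unit vectors $v$ near $e$,
\[
\frac{F_{q,\O}(H_v)}{F_{q,\O}(H_e)}\ge(1+c|v-e|^2)(1-Ck^5|v-e|)\ge1-Ck^{10}.
\]
Away from $\pm e$ this ratio exceeds $1$ for small $k$, by \eqref{nondeg}. Thus
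\begin{equation}\label{rlow}
r_q(\O)\ge(1-Ck^{10})\,F_{q,\O}(H_e).
\end{equation}

Now let $H=\max\{H_e,\eps H_f\}$ with $0<\eps<1$, so that $\|H\|=1$. The new facet contains a disc of radius comparable to $k$. On a layer of thickness $c\eps k$ over a smaller concentric disc, we have $D_{H_e}\ge c_2k$ and $D_H\le c_2k/2$, because the facet is parallel to $e$ and transversal to $f$. Since $D_H\le D_{H_e}$ everywhere, Lemma \ref{makai} gives
\[T_H(\O)\le T_e(\O)-c\,\eps k^5 .\]

On $\Pi$ take $u=\chi(t)\cos\frac{\pi s}2$ with $\chi(t)=(\varrho^2-t^2)^2$. Then $H^2(\nabla u)=\max\{(\partial_su)^2,\eps^2(\partial_tu)^2\}$. The second term is the larger one only where $|s|\chi\le\eps|\chi'|$. Hence
\[
\int_\Pi\big(H^2(\nabla u)-(\partial_su)^2\big)\,ds\,dt\le2\eps^3\int_{-\varrho}^\varrho\frac{|\chi'|^3}\chi\,dt=C\eps^3 .
\]
The domain $\O$ contains homothetic copies of $\Pi$ with ratio arbitrarily close to $1$. By \eqref{slices}, $\lambda_H(\O)\le(1+C\eps^3)\lambda_e(\O)$. With $\eps=k^3$ we obtain
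\[F_{q,\O}(H)\le(1+Ck^9-ck^8)\,F_{q,\O}(H_e).\]
By \eqref{rlow}, this is less than $r_q(\O)$ for small $k$.
\end{proof}

Without convexity, even existence may fail. The next domain uses the obstruction of a longest chord that appears in \cite[Example 3.3]{BH}.

\begin{propo}\label{nonex}
Let $\O_0=\{x\in\R^2:|x_1|+2|x_2|<1\}$ and
\[
\O=\O_0\setminus\Big(\big\{x_2\ge2|x_1+\tfrac12|\big\}\cup\big\{x_2\le-2|x_1-\tfrac12|\big\}\Big).
\]
For every sufficiently small $q>0$, the infimum $m_q(\O)$ is not attained.
\end{propo}

\begin{proof}
Let $a=(1,0)$ and $v_\vartheta=(\cos\vartheta,\sin\vartheta)$. For small $\vartheta>0$ the line $\R v_\vartheta$ misses both notches. Thus $\lambda_{v_\vartheta}(\O)\to\pi^2/4$ as $\vartheta\downarrow0$. Also $T_{v_\vartheta}(\O)\to T_a(\O)$, by \eqref{slices} and dominated convergence. Hence $m_q(\O)\le\frac{\pi^2}4T_a^q(\O)$. The seminorm $H_a$ has a strictly larger value, because horizontal chords of $\O$ have length at most $3/2$.

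Let $\|H\|=1$ and $\eps=\max_{|\xi|=1}|H(\xi)-H_a(\xi)|\in(0,1]$. It suffices to prove that
\begin{equation}\label{two}
\lambda_H(\O)\ge\frac{\pi^2}4\exp(c\eps),\qquad T_H(\O)\ge T_a(\O)\exp(-C\eps),
\end{equation}
since then $F_{q,\O}(H)>\frac{\pi^2}4T_a^q(\O)$ whenever $q<c/C$.

For the first inequality we work in $\O_0$, where $\|v\|_S=|v_1|+2|v_2|\ge|v|+|v_2|$. Suppose that $\lambda_H(\O_0)\le\frac{\pi^2}4(1+\delta)^2$ with $0<\delta\le\delta_0$, and let $e\in K_H$ be a unit vector. Then $1+|e_2|\le\|e\|_S\le1+\delta$, and \eqref{hyp} holds in $\O_0$. Every $z\in Z$ satisfies $\|e\pm z\|_S\le1+3\delta$, which forces $|z|\le C\delta$. By \eqref{thin}, $H_e\le H\le H_e+C\delta|\cdot|$, and so $\eps\le C\delta$. As $\eps\le1$ and $\lambda_H(\O)\ge\lambda_H(\O_0)$, the first inequality follows.

The horizontal axis cuts $\O$ into four convex polygons. Let $w$ be the torsion function of each horizontal chord; it is Lipschitz on each polygon. The function $w_\eps=w\min\{1,|x_2|/\eps\}$ belongs to $H^1_0(\O)$ and satisfies
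\[
\int w_\eps\ge T_a(\O)-C\eps,\qquad|\partial_1w_\eps|\le|\partial_1w|,\qquad\int|\nabla w_\eps|\le C,\qquad\int|\nabla w_\eps|^2\le C/\eps .
\]
Since $H\le H_a+\eps|\cdot|$, formula \eqref{concave} gives $T_H(\O)\ge T_a(\O)-C\eps$. Together with $T_H(\O)\ge T_{|\cdot|}(\O)>0$, this proves the second inequality in \eqref{two}.
\end{proof}

\section{Remarks on some inequalities}

Theorem \ref{main} identifies the convex domain on which the minimal cost is largest.

\begin{cor}\label{ball}
Let $0<q\le q_0$ and let $\O\subset\R^d$ be a convex domain with $|\O|=\omega_d$. Then
\[
m_q(\O)\le m_q(B^d)=\frac{\pi^2}4\Big(\frac{\omega_d}{d+2}\Big)^q,
\]
with equality only if $\O$ is a ball.
\end{cor}

\begin{proof}
Since $\kappa(B^d)=1$, the value of $m_q(B^d)$ follows from Theorem \ref{main}. Denote by $\mathbb E$ the average over unit vectors $e$. Haddad and Ludwig proved that, at given volume, $\mathbb E\,(\int_{e^\perp}\ell_e^3)^{d/2}$ is largest for the ball. This is \cite[Lemma 10]{HL} with $\alpha=2$ and $f=1_\O$; for $d=2$ the quantity depends only on $|\O|$ \cite[Section 3]{HL}. Together with the Brunn--Minkowski inequality, this gives
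\[
\mathbb E\,T_e^{d/2}\le\Big(\frac{\omega_d}{d+2}\Big)^{d/2},\qquad\mathbb E\,\lambda_e^{-d/2}=\Big(\frac2\pi\Big)^d\frac{|S|}{\omega_d}\ge\Big(\frac2\pi\Big)^d .
\]
Now $m_q(\O)\lambda_e^{-1}\le T_e^q$ for every $e$. By Jensen's inequality,
\[m_q^{d/2}(\O)\ \mathbb E\,\lambda_e^{-d/2}\le\mathbb E\,T_e^{qd/2}\le\big(\mathbb E\,T_e^{d/2}\big)^q,\]
which proves the bound. If equality holds, then $T_e$ is constant, hence so is $\lambda_e$, and $S$ is a ball. Moreover $|S|=|\O|$, so $\O$ is a translate of $S$.
\end{proof}

We next show that the range $q\le1$ in Theorem \ref{approx} is optimal, and that its constant for $q=1$ can be improved by a factor $2$ at most.

\begin{propo}\label{constants}
Let $c_q$ be the infimum of $m_q(\O)/r_q(\O)$ over all convex domains of all dimensions. Then
\[
c_q=0\quad\text{for }q>1,\qquad\text{and}\qquad\frac1{2\pi^2}\le c_1\le\frac1{\pi^2}.
\]
\end{propo}

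\begin{proof}
Let $q>1$, $\O=(-1,1)^d$ and $H(\xi)=\max_i|\xi_i|$. For $|e|=1$ we have $\lambda_e\ge\pi^2/(4d)$ and
\[
\frac{T_e}{|\O|}=2\int_0^\infty t\prod_i(1-t|e_i|)_+\,dt\ge2\int_0^\infty t(1-t\sqrt d)_+\,dt=\frac1{3d}.
\]
By Lemma \ref{makai}, $T_H/|\O|\le2/d^2$. For $p\ge2$, the test function $\prod_i(1-x_i^2)^p$, the bound $H^p(\xi)\le\sum_i|\xi_i|^p$ and H\"older's inequality give $\lambda_H\le C_pd^{2/p}$. Thus $m_q/r_q\le C_{p,q}\,d^{2/p+1-q}$. For $p$ large this tends to $0$ as $d\to\infty$.

The lower bound on $c_1$ is in Theorem \ref{approx}. For the upper bound, let $m=2k-1$ and let $\Delta\subset\R^m$ be a simplex with vertices $x_1,\dots,x_{2k}$ and with the origin in its interior. Choose $\eps>0$ such that $A=\eps(\Delta-\Delta)\subset\Delta$, and put $H=\max_jH_{x_{2j}-x_{2j-1}}$. By \eqref{simplex} and Lemma \ref{makai}, $T_H(\Delta)\le(c_\Delta k)^{-2}$. The set $\overline A$ contains the $k$-dimensional body $\eps K_H$. Using \eqref{slices} and test functions that depend only on the gauge of $K_H$, we get $\lambda_H(A)\le\eps^{-2}\lambda(B^k)$, where $\lambda(B^k)$ is the Euclidean eigenvalue. On the other hand, $\lambda_v(A)T_v(\Delta)=\pi^2/(2\eps c_\Delta)^2=:\Theta$ for all $v\ne0$. Hence
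\begin{equation}\label{twobody}
\lambda_H(A)\,T_H(\Delta)\le\frac{4\lambda(B^k)}{\pi^2k^2}\,\Theta .
\end{equation}

We combine $A$ and $\Delta$ in the convex domain
\[
\O_n=\big\{(x,y)\in A\times\R^n:\ \|x\|_\Delta+|y|^2<1\big\}
\]
and let $n\to\infty$. Its sections parallel to $\R^m$ are $A\cap(1-|y|^2)\Delta$. They equal $A$ for $y=0$, and $(1-|y|^2)\Delta$ for $|y|$ close to $1$. By \eqref{slices}, uniformly over the nonzero seminorms $G$ on $\R^m$,
\[
\lambda_G(\O_n)=\lambda_G(A),\qquad T_G(\O_n)=(1+o(1))\,b_nT_G(\Delta),
\]
where $b_n=\int_{B^n}(1-|y|^2)^{m+2}\,dy\asymp\omega_nn^{-m-2}$. For a unit vector $z\in\R^n$,
\[
T_{(0,z)}(\O_n)=\frac{\omega_n}{n+2}\int_A(1-\|x\|_\Delta)^{1+n/2}\,dx\asymp n\,b_n .
\]
The triangle inequality and the inclusion $\O_n\subset A\times B^n$ now give, for the norms $\alpha$ and $\beta$ of $\O_n$,
\[
\beta(v,z)\le(1+o(1))\,b_n^{-1/2}\big(T_v(\Delta)^{-1/2}+Cn^{-1/2}|z|\big),\qquad\alpha(v,z)\ge\max\Big\{\lambda_v(A)^{1/2},\frac\pi2|z|\Big\}.
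\]
So $r_1(\O_n)=\min\alpha^2/\beta^2\ge(1-o(1))\,b_n\Theta$. By \eqref{twobody}, $c_1\le4\lambda(B^k)/(\pi^2k^2)$. Since $\lambda(B^k)\sim k^2/4$, letting $k\to\infty$ completes the proof.
\end{proof}

Table \ref{tab} collects the results on convex domains.

\begin{table}[h!]
\begin{tabular}{|c|c|c|}
\hline
exponent & convex domains & rank-one seminorms\\
\hline
$q\le q_0$ & $\kappa(\O)\le1+1/q$ & contain all the minimizers\\
\hline
$q<1$ & $\kappa(\O)<\kappa_0$, for any $\kappa_0>1+1/q$ & may fail to be optimal, already in $\R^3$\\
\hline
$q\le1$ & all & are optimal up to a factor $100$\\
\hline
$q>1$ & cubes, $d\to\infty$ & lose an unbounded factor\\
\hline
\end{tabular}
\medskip
\caption{Rank-one seminorms in the problem $m_q(\O)$}\label{tab}
\end{table}

\section{Final remarks and questions}

\begin{itemize}
\item The constant $q_0$ could be computed from the proofs, but it would be small, and we do not know its best value. In particular, we do not know whether $m_q(B^d)=r_q(B^d)$ for every $q\le1$. This would extend the inequality of Corollary \ref{ball} to that range.

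\item The construction in Theorem \ref{sharp} needs three dimensions, because it compares a truncation of volume $h^3$ with a gain of order $h^2$. It is possible that $m_q(\O)=r_q(\O)$ for every planar convex domain and every $q\le1$. For $q=1$ this would refine, domain by domain, the lower bound $\pi^2/24$ of \cite{D}.

\item The exact value of $c_1$ remains open. So does the structure of the minimizers just beyond the threshold $\kappa(\O)=1+1/q$. The competitor in Theorem \ref{sharp} has a thin parallelogram as its Wulff shape, but we do not claim that it is optimal.
\end{itemize}

\end{document}
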